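# Thermodynamic cost of exponentially long information storage under persistent noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A repaired memory is characterized by how much it stores, how much it dissipates and how long it lasts. For $M$ bits subject to independent symmetric noise and single-bit repair of bounded rate, Tanabe recently found the capacity and the minimum dissipation, at vanishing error and with no prescribed lifetime. Here we require uninterrupted correct readout for a time $e^{EM}$ and allow any failure probability below one. For every repair rate we prove a strong converse to the capacity, a sphere-packing ceiling on $E$, and an excess dissipation of order $E$ when $E$ is small. When repair is at most 1,000 times faster than noise, or the density is close enough to capacity, we obtain an explicit lower bound on dissipation in terms of density and lifetime. Under that condition the bound is the exact optimum above an explicit critical density. It is also exact at lower densities if the decoder may read $\log_2M+O(1)$ noiseless bits. The optimum is approached by autonomous memories whose repair becomes nearly irreversible only during rare fluctuations. The results concern an effective Markov model that does not charge for evaluating the repair rule.

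A repaired memory spends free energy on typical fluctuations but fails through rare ones. It is therefore not obvious that a longer life should require more power, since repair could be gentle in typical states and forceful elsewhere. We show that a bound on the repair speed limits this strategy, and we calculate the resulting cost.

Stochastic thermodynamics has quantified the cost of holding a prescribed distribution[1], refreshing one bit[2] and protecting records against thermalization[3]. It has also related error rates to dissipation in particular circuits[4]. Storage times have been studied, without reference to dissipation, for unreliable gates[5], Ising dynamics[6] and noisy quantum circuits[7].

The closest work is that of Tanabe[8], who optimized over all encodings and all repair rules of bounded rate. The converse there is sharp at vanishing error and gives the same value for every long storage time. The accompanying construction has an exponential lifetime, but its exponent is not optimized. We add the lifetime exponent and the failure probability as variables, and recover the capacity and frontier of ref. [8] when both are zero.

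## Physical model and operational lifetime

We use the model of ref. [8], with time in units of the inverse noise rate. The state $Z=(S,A)$ consists of $M$ bits $S$ and an auxiliary variable $A$ with finitely many values. It follows a nonexplosive Markov jump process with a well-defined entropy balance. Noise flips each bit at unit rate. Every other transition that changes $S$ is a repair. It flips one bit, and the repair rates of each bit sum to at most $\rho>0$. Repair may depend on time and on all of $Z$, and transitions of $A$ alone are not restricted.

A uniform $K$-bit message $X$ enters only through the initial state and is read by a fixed function of $S$. The entropy production $\Sigma_Z$ over $[0,\tau]$ is in units of $k_{\mathrm B}$ and counts noise and repair as separate channels.

Let $h$ be the binary entropy in nats, and put
$$\kappa=1+\rho,\qquad \ell=\ln\kappa,\qquad q_*=\frac1{2+\rho},\qquad x(q)=\ln\frac{1-q}{q}.$$
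Define $q_R\le1/2$ by $h(q_R)=(1-R)\ln2$, and let
$$\psi(q)=(1-2q)\ln\frac{\rho(1-q)}{(\rho+2)q-1},\tag{1}$$
$$V(q)=q\ln\frac q{q_*}+(1-q)\ln\frac{1-q}{1-q_*}.\tag{2}$$
On $(q_*,1/2)$ we have $\psi'<0$ and $V'=\ell-x>0$. The capacity found in ref. [8] is $R_*=1-h(q_*)/\ln2$, and the minimum dissipation per bit and unit time is $\psi(q_R)$.

Fix $0\le\varepsilon<1$. An $(R,E,\varepsilon)$ sequence of memories has
$$M\to\infty,\qquad K/M\to R,\qquad \tau\to\infty,\qquad M^{-1}\ln\tau\to E,$$
and its decoder returns $X$ at every time in $[0,\tau]$ with probability at least $1-\varepsilon-o(1)$. Let $\Psi_\rho(R,E,\varepsilon)$ be the infimum of $\liminf\Sigma_Z/(M\tau)$ over such sequences. The results of this section hold for every $\rho>0$.

Our first result is a strong converse. If $R>R_*$ and $\tau\to\infty$, the probability of correct decoding at time $\tau$ tends to zero. For $0<R<R_*$,
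$$\Psi_\rho(R,0,\varepsilon)=(1-\varepsilon)\,\psi(q_R).\tag{3}$$
The lower bound in equation (3) needs only a time-averaged success probability of $1-\varepsilon-o(1)$. Tolerating errors thus saves no more than switching the device off with probability $\varepsilon$.

Our second result limits the lifetime. For $0<R<R_*$, every $(R,E,\varepsilon)$ sequence satisfies
$$E\le V(q_R),\tag{4}$$
whatever it dissipates. Every smaller exponent is achievable when $R$ is at least
$$R_c=1-\frac{1}{\ln 2}\,h\!\left(\frac1{1+\sqrt\kappa}\right)<R_*.\tag{5}$$
These quantities are the sphere-packing exponent and the critical rate of a binary symmetric channel with error probability $q_*$, familiar from coding with and without feedback[9,10].

Our third result is that a positive exponent always costs power. For $0<R<R_*$ there are $c_1,c_2>0$, depending on $\rho$, $R$ and $\varepsilon$, such that for all sufficiently small $E>0$,
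$$c_1E\le\Psi_\rho(R,E,\varepsilon)-\Psi_\rho(R,0,\varepsilon)\le c_2E.\tag{6}$$

## Exact dissipation–density–lifetime frontier

Let $0<R<R_*$ and $0<E<V(q_R)$. Define $q_E\in(q_*,q_R)$ by
$$V(q_R)-V(q_E)=E.\tag{7}$$
Assume that
$$\rho\le10^3\qquad\text{or}\qquad x(q_R)>\ell-8/\ell.\tag{8}$$
Since $x(q_*)=\ell$, the second alternative covers an interval of densities below capacity for every $\rho$. Our main result is that, under condition (8),
$$\Psi_\rho(R,E,\varepsilon)\ge(1-\varepsilon)\,\psi(q_E),\qquad\text{with equality if }R\ge R_c.\tag{9}$$

The proof has two parts. A typical decoding region contains at most about $e^{Mh(q_R)}$ configurations. Call a configuration safe if some repair rule makes prompt escape from the region less likely than about $e^{-EM}$. We first show that at most about $e^{Mh(q_E)}$ configurations are safe, whatever the shape of the region. A long-lived memory must spend almost all its time among them. We then show that occupying a set of this size costs $M\psi(q_E)$ per unit time, even if only part of the ensemble does so.

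The volume estimate is related to Faber–Krahn inequalities with drift[11] and to nonlinear log-Sobolev inequalities on the hypercube[12,13]. Its proof adapts Herbst's argument[14] to the value function of a control problem.

Where equality holds in equation (9), the cost diverges as the lifetime approaches its ceiling:
$$\Psi_\rho(R,E,0)=\frac{\rho}{2(\rho+2)}\ln\frac1{V(q_R)-E}+O(1).\tag{10}$$
This follows because $V$ vanishes quadratically at $q_*$.

For example, $\rho=10$ gives $R_c\approx0.219$ and $R_*\approx0.586$. At $R=1/2$ the ceiling is $4.3\times10^{-3}$ and $\psi(q_R)\approx2.593$. Raising the dissipation by 7.8%, to $\psi(0.105)\approx2.796$, allows an exponent of $1.4\times10^{-3}$.

## Attainability with two-stage repair

We modify the construction of ref. [8], which drives the bits toward the nearest word of a linear code. Let $d(s)$ be the Hamming distance from $s$ to the code. Fix $q\in(q_*,q_R)$ and put $k_0=\lceil qM+M^{2/3}\rceil$. Flips that lower $d$ have repair rate $\rho$, and flips that preserve $d$ have no repair channel. Flips that raise $d$ from $k$ to $k+1$ have repair rate
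$$b_k=\begin{cases}b=\kappa q/(1-q)-1,&k<k_0,\\ 1/M,&k\ge k_0.\end{cases}\tag{11}$$
The first stage sets the dissipation. The second is rarely visited, but it steepens the barrier against escape. For a suitable code, the normalized dissipation is at most $\psi(q)+o(1)$, and the failure probability vanishes whenever
$$E<E_{\mathrm r}(q)=\int_q^{q_R}\min\{\ell-x(u),\,x(u)\}\,du.\tag{12}$$
This holds for all $\rho>0$ and $0<R<R_*$. If $R\ge R_c$, then $x(u)\ge\ell/2$ in the integral, so $E_{\mathrm r}(q)=V(q_R)-V(q)$.

The second stage changes the order of the penalty. With the single reverse rate $b$ used in ref. [8], every flip rate lies in $[1+b,\kappa]$. Equation (4) then applies with $q$ in place of $q_*$ and gives $E=O((q_R-q)^2)$. That design therefore pays an excess of order at least $\sqrt E$, against the order $E$ in equation (6). In the example above its exponent is below $1.4\times10^{-4}$.

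## Reliability under other readout rules

All the converse statements above remain valid, under their stated conditions, in two further settings.

First, the decoder may also read a noiseless auxiliary register with $e^{o(M)}$ states. A register with $O(M)$ states already removes the requirement $R\ge R_c$. With it, equation (4) is sharp at every density $0<R<R_*$, and equation (9) is an equality wherever condition (8) holds.

Second, for a memory with no auxiliary variable, correct decoding need only be required at the final time. The bounds then concern the loss of the message itself. This extension cannot hold for arbitrary auxiliary variables, which could keep a noiseless copy of the message forever.

## Physical scope and implications

Bounded repair cannot make the barrier against escape arbitrarily steep. A higher barrier must therefore be wider, which confines typical states to a smaller set and raises the dissipation.

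Two cases remain undetermined. Below $R_c$, without a noiseless register, equations (9) and (12) do not meet. Outside condition (8), we prove equations (3), (4), (6) and (12), but not the lower bound (9). The scalar inequality behind that bound fails for sufficiently large $\rho$, so another argument would be needed there. As in ref. [8], the repair rules are nonlocal, and neither their implementation nor the initial encoding is charged.

## Methods

### Model conventions and edge variables

Constants $C$ depend only on $\rho$ and on parameters held fixed as $M\to\infty$. We write $s^i$ for $s$ with bit $i$ flipped and $\xi$ for a value of the message. The total flip rate of each bit always lies in $[1,\kappa]$.

Let $p$ be a distribution on $\{0,1\}^M$. Label each edge $\{s,s'\}$ of the cube so that $p(s)\ge p(s')$, and put
$$m=p(s)+p(s'),\qquad a=p(s')/m,\qquad x=x(a),\qquad n=1-2a,$$
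omitting edges with $m=0$. With $S_{-i}$ denoting the bits other than $S_i$, the chain rule gives
$$\sum_{\rm edges}m=M,\qquad \sum_{\rm edges}m\,h(a)=\sum_iH(S_i\mid S_{-i})\le H(p).\tag{13}$$

We use two facts from the Methods of ref. [8]. Let $p$ be the law of $S_t$ given $X=\xi$. Write $mF$ for the repair flux from $s'$ to $s$ and $m\bar F$ for its reverse, and put $j=F-\bar F$. Then $F\le\rho a$ and $|j|\le\rho$.

First, the entropy production rate conditional on $X=\xi$ is at least $\sum_{\rm edges}m\sigma$, where $\sigma=nx+j\ln(F/\bar F)$. The conditional entropy production, averaged over messages, exceeds $\Sigma_Z$ by at most $K\ln2$ (equation (14) of that paper).

Second, for each $q\in(q_*,1/2)$ there are $\vartheta,c>0$ such that, for all $0<a\le1/2$ and all admissible fluxes,
$$\sigma+\vartheta(n-j)x\ge\psi(q)+c\,[h(q)-h(a)].\tag{14}$$
This is equation (15) of ref. [8] combined with the supporting line established there.

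### Readout sets and escape probabilities

Call $[t,\min(t+M^2,\tau)]$ the window at $t$. Each readout rule supplies a stopping time $T$ and sets $D_{\xi,t}\subseteq\{0,1\}^M$ with three properties:

1. $\Pr(T>\tau)\ge1-\varepsilon-o(1)$.
2. $S_{t'}\in D_{X,t}$ for all $t'<T$ in the window at $t$.
3. For each $t$, every $s$ belongs to at most $e^{o(M)}$ of the sets, uniformly in $t$.

For uninterrupted readout, $T$ is the first time of incorrect decoding. The set $D_{\xi,t}$ consists of the configurations decoded as $\xi$, for some value of the noiseless register if there is one.

For final readout without auxiliary variables, $S$ is itself Markov. Let $\gamma_\xi(s,t)$ be the probability of final output $\xi$ starting from $S_t=s$, and let $T=\inf\{t:\gamma_X(S_t,t)<1/M\}$. By the strong Markov property, the probability that $T\le\tau$ and the output is correct is at most $1/M$. Let $D_{\xi,t}$ contain those $s$ with $\gamma_\xi(s,t')\ge1/M$ for some $t'$ in the window.

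No jump occurs during a time $1/M$ with probability at least $e^{-\kappa}$. Each $s\in D_{\xi,t}$ therefore has $\gamma_\xi(s,\cdot)\ge e^{-\kappa}/M$ at one of the at most $M^3+1$ points of $t+\mathbb Z/M$ in the window. Since $\sum_\xi\gamma_\xi\le1$, each $s$ lies in $O(M^4)$ sets.

For $R<R_*$, fix $v\in(q_R,1/2)$. Call a set $D$ *small* if $|D|\le e^{Mh(v)}/M$. By property 3 and Markov's inequality, $D_{X,t}$ is small with probability $1-o(1)$, uniformly in $t$.

Suppose that $\mathcal E_t$ is an event determined by $X$ and the history up to $t$. Suppose also that on $\mathcal E_t$, for $t\le\tau-M^2$, the conditional probability of leaving $D_{X,t}$ within the window is at least $\delta$. Property 2 gives $\delta\Pr(\mathcal E_t,\,T>t)\le\Pr(t<T\le t+M^2)$. Integration yields
$$\int_0^\tau\Pr(\mathcal E_t,\,T>t)\,dt\le M^2(1+1/\delta).\tag{15}$$

### Strong converse and lifetime ceiling

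Give each bit an independent Poisson clock of rate $2+\rho$. When it rings, perform each transition flipping that bit with probability equal to its rate divided by $2+\rho$. This reproduces the process. Given all ring times and the history before a ring, each value of the bit after that ring has probability at least $q_*$.

Condition on $X$, the history up to $t$ and the ring times in $(t,t']$. Suppose that $N$ distinct clocks ring. List the final values $U_1,\dots,U_N$ of these bits in the order of their last rings. The values $U_{<k}$ are settled before $U_k$ is drawn, so
$$\Pr(U_k=1\mid U_{<k})\in[q_*,1-q_*].$$
Thus $U$ is a Santha–Vazirani source[15], and we use the standard decomposition of such sources.

Each conditional probability is a mixture of the two endpoints. We may therefore write $U_k=\zeta_k\oplus\eta_k$, where the $\eta_k$ are independent Bernoulli($q_*$) variables and $\zeta_k$ is a function of $U_{<k}$ and an independent seed. For each seed, $\eta\mapsto U$ is a bijection. Hence, under the conditioning,
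$$\Pr(S_{t'}\in D)\le\max_{|D'|\le|D|}\Pr(\eta\in D').\tag{16}$$

If $R>R_*$, there is $\delta>0$ such that the decoding region of $X$ has at most $e^{M[h(q_*)-\delta]}$ elements with probability tending to one. On $[0,\tau]$ we have $N/M\to1$ in probability. The right side of equation (16) then vanishes by the law of large numbers. This proves the strong converse.

For $R<R_*$, all clocks ring within a time $M^2$ with probability $1-o(1)$. For large $M$, any small set misses at least half of the words of weight $\lfloor vM\rfloor$. Equation (16) thus gives an escape probability of at least $e^{-MV(v)-O(\ln M)}$. Apply equation (15) with $\mathcal E_t$ the event that $D_{X,t}$ is small:
$$(1-\varepsilon-o(1))\,\tau\le e^{MV(v)+O(\ln M)}.$$
Letting $v\downarrow q_R$ proves equation (4).

### Dissipation converse for partial occupation

Let $q\in(q_*,1/2)$, $K=O(M)$ and $\tau\to\infty$. Suppose that sets $B_{\xi,t}$ have size at most $e^{Mh(q)+o(M)}$, uniformly. We prove that
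$$\liminf\frac{\Sigma_Z}{M\tau}\ge\psi(q)\,\liminf\frac1\tau\int_0^\tau\Pr(S_t\in B_{X,t})\,dt.\tag{17}$$
In the spirit of information-spectrum methods[16], we apply equation (14) only to configurations of small surprisal.

Fix a message. Let $p$ be the conditional law of $S_t$, which is positive for $t>0$, and put $\iota(s)=-\ln p(s)$. Let $\chi$ equal one up to $Mh(q)$, decrease linearly to zero at $I=Mh(q)+\sqrt M$, and vanish thereafter. Write $\chi_s=\chi(\iota(s))$. Define
$$\Phi=\sum_s\varphi(p(s)),\qquad \varphi(0)=0,\qquad \varphi'(y)=\int_{-\ln y}^\infty\chi .$$
Then $0\le\Phi\le I$. The net current from $s$ to $s'$ is $m(n-j)$, so
$$-\dot\Phi=\sum_{\rm edges}m(n-j)z,\qquad z=\int_{\iota(s)}^{\iota(s)+x}\chi\ \ge0 .$$
On every edge we claim
$$\sigma+\vartheta(n-j)z\ge\chi_s\{\psi(q)+c[h(q)-h(a)]\}-C/\sqrt M.\tag{18}$$
Choose a constant $x_0$ such that $x>x_0$ implies both $n\ge\rho a$ and $nx\ge\psi(q)+ch(q)$. For $x>x_0$ we have $n\ge j$, so the left side is at least $nx$ and the claim follows. For $x\le x_0$, multiply equation (14) by $\chi_s$, and use $\sigma\ge\chi_s\sigma$ and $|z-\chi_sx|\le x_0^2/(2\sqrt M)$.

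Let $\tilde p(s)=\chi_sp(s)$ have total mass $\omega$. Since $\chi_s\ge\chi_{s'}$, we have $\sum_{\rm edges}m\chi_s\ge M\omega$.

The quantity $mh(a)$ is homogeneous of degree one and nondecreasing in the two endpoint masses. Hence $\chi_{s'}mh(a)$ is at most the corresponding quantity for $\tilde p$. The support of $\tilde p$ has at most $e^I$ points, so equation (13) bounds the sum of these terms by $\omega I$. Moreover $\chi_s\le\chi_{s'}+x/\sqrt M$, and $xh(a)$ is bounded. Therefore
$$\sum_{\rm edges}m\chi_sh(a)\le\omega Mh(q)+C\sqrt M.$$

Summing equation (18) gives $\sum m\sigma-\vartheta\dot\Phi\ge M\psi(q)\omega-C\sqrt M$. Integrate over time and average over messages:
$$\Sigma_Z\ge M\psi(q)\int_0^\tau\Pr\big(\iota(S_t)\le Mh(q)\big)\,dt-C\sqrt M\,\tau-CM-K\ln2 .$$
Apply this with $q'>q$ in place of $q$. Configurations of $B_{X,t}$ with $\iota>Mh(q')$ have vanishing total probability. Letting $q'\downarrow q$ proves equation (17).

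Take $B_{\xi,t}=D_{\xi,t}$ when this set is small, and the empty set otherwise. Equation (17) with $q=v\downarrow q_R$ gives the lower bound in equation (3).

### A two-point inequality

For $\theta>0$ and $0<a\le1/2$, with $x=x(a)$, define
$$G_\theta(a)=(1-a)(e^{\theta x}-1)-\kappa a(1-e^{-\theta x})=a(1-e^{-\theta x})(e^{(1+\theta)x}-\kappa).$$
For $u\in(q_*,1/2)$ we need $\theta,c>0$ such that
$$G_\theta(a)\ge c\,[h(u)-h(a)]\qquad\text{for all }0<a\le1/2.\tag{19}$$

Some such pair exists for every $\rho$. Fix $u'\in(u,1/2)$. Since $G_\theta\ge-\kappa$, the choice $c=\kappa/[h(u')-h(u)]$ handles $a\ge u'$. For $a<u'$ we have $G_\theta\ge(e^{\theta x(u')}-1)/2-\kappa$, which exceeds $c\ln2$ for large $\theta$.

The sharp choice, with $y=x(u)$, is
$$\theta_u=\frac\ell y-1=\frac{V'(u)}{h'(u)},\qquad c_u=\frac{\kappa(1+\theta_u)(1-e^{-\theta_uy})}{(1-u)y}.$$
We prove that it satisfies equation (19) if $\rho\le10^3$ or $y(\ell-y)\le8$.

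Write $\theta=\theta_u$ and $\Lambda(t)=\ln[\sinh(t/2)/(t/2)]$. This function is even. Its derivative is a rescaled Langevin function, which vanishes at zero and is increasing and concave on $[0,\infty)$. The identities
$$\kappa=e^{(1+\theta)y},\qquad u-a=(1-u)a(e^{x-y}-1),\qquad e^t-1=te^{t/2+\Lambda(t)}$$
give
$$G_\theta(a)=c_u(u-a)\,xe^{\Delta},\qquad \Delta=\Lambda(\theta x)-\Lambda(\theta y)+\Lambda\big((1+\theta)(x-y)\big)-\Lambda(x-y).\tag{20}$$
Also $h(u)-h(a)=(u-a)\bar x$, where $\bar x$ is the mean of $t$ between $x$ and $y$ with weight $\cosh^{-2}(t/2)$. If $x\ge y$, then $u\ge a$, $\Delta\ge0$ and $\bar x\le x$, which proves equation (19).

Now let $0<x<y$ and $z=y-x$; the case $x=0$ follows by continuity. We must show that $\Delta\le\ln(\bar x/x)$. Put
$$\nu=1-\frac z{e^z-1}=\frac z2-z\Lambda'(z),\qquad 0<\nu\le\min\{1,z/2\}.$$
Monotonicity and subadditivity of $\Lambda'$ give
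$$\Delta=\int_0^{\theta z}[\Lambda'(z+t)-\Lambda'(\theta x+t)]\,dt\le\theta z\Lambda'(z)=\theta(z/2-\nu).$$
Because $e^t\cosh^{-2}(t/2)$ increases, $\bar x$ is at least the mean under the weight $e^{-t}$, which is $x+\nu$. Thus $\ln(\bar x/x)\ge\ln(1+\nu/x)\ge\nu/(x+\nu/2)$. It suffices to prove
$$\theta g\,(x+\nu/2)\le1,\qquad g=\frac z{2\nu}-1=\frac z2-1+\frac1{P(z)},\qquad P(z)=\frac{2(e^z-1-z)}{z^2}.\tag{21}$$
The function $P$ increases, and $P(5/2)=2.778\ldots>8/3$. Note that $\theta y^2=y(\ell-y)$, and that $\rho\le10^3$ implies $\ell<6.91$.

Suppose that $z\le5/2$. In the power series of $[(1-z/4)P(z)-1]/z$, every nonconstant coefficient is nonpositive. This function is therefore nonincreasing, and it is positive at $5/2$. It follows that $g\le z/4$, whence
$$g\,(x+\nu/2)\le\frac z4\Big(y-\frac{3z}4\Big)\le\frac{y^2}{12}.$$
Either hypothesis gives $\theta y^2<12$, since $6.91^2/4<12$. This proves equation (21).

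Suppose that $z>5/2$. Then $g\le z/2-5/8$, so
$$g\,(x+\nu/2)\le\tfrac12(z-\tfrac54)(x+\tfrac12)\le\tfrac18(y-\tfrac34)^2 .$$
This is enough if $\theta y^2\le8$. If $\rho\le10^3$, use $y>5/2$ to obtain
$$\theta(y-\tfrac34)^2\le(\ell-y)(y-1.275)\le(6.91-1.275)^2/4<8 .$$
Equation (21) again follows.

Some restriction is necessary for this inequality. Take $\theta_u=1$, fix $a<1/2$ and let $\rho\to\infty$. Then $G_1(a)/\kappa$ has a negative limit, whereas $c_u/\kappa\to0$.

### Volume of the safe set

Let $D$ be a nonempty small set. Define $f=1$ outside $D$ and
$$f(s)=\sum_i\min_{1\le w\le\kappa}w\,[f(s^i)-f(s)],\qquad s\in D.\tag{22}$$
Equivalently, $f(s)$ is the minimum of $\sum_iw_if(s^i)/(1+\sum_iw_i)$ over $w\in[1,\kappa]^M$. This map is a contraction of $[0,1]^D$, so a solution exists. It satisfies $f(s)\ge f(s^i)/(1+\kappa M)$. Hence $f>0$ everywhere, and $f\ge1/(1+\kappa M)$ on the set $\partial D$ of points of $D$ with a neighbour outside.

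Under any admissible dynamics, equation (22) makes $e^{-t}f(S_t)$ a submartingale until $S$ leaves $D$. Given the history up to $t$, optional stopping yields
$$\Pr(S\text{ leaves }D\text{ by time }t+M^2)\ge f(S_t)-e^{-M^2}.\tag{23}$$
For $E'>0$, the safe set is $B(E')=\{s:f(s)\le e^{-E'M}\}\subseteq D$.

Let $p_\theta$ be the distribution on $D$ proportional to $f^{-1/\theta}$, and put $Y(\theta)=\theta\ln\sum_{s\in D}f(s)^{-1/\theta}$. Then
$$Y'(\theta)=H(p_\theta),\qquad \theta\ln|B(E')|\le Y(\theta)-E'M .$$
Whenever $(u,\theta,c)$ satisfies equation (19), we claim that
$$Y(\theta)\le\theta Mh(v)+\ln(1+\kappa M)\qquad\text{or}\qquad Y'(\theta)\ge(M-1)h(u)-1/c.\tag{24}$$

If $p_\theta(\partial D)>1/M$, then $\sum_Df^{-1/\theta}\le M|D|(1+\kappa M)^{1/\theta}$. This gives the first alternative.

Otherwise, divide equation (22) by $f(s)$, average over $p_\theta$ and group the terms by edges. An edge inside $D$ has $f(s')/f(s)=e^{\theta x}$. The minimizing rate is $1$ from $s$ and $\kappa$ from $s'$, so the edge contributes $mG_\theta(a)$. Edges leaving $D$ contribute nonnegative terms, and their weights $m$ sum to at most $Mp_\theta(\partial D)\le1$. Equations (13) and (19) give
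$$1\ge c\,[(M-1)h(u)-H(p_\theta)],$$
which is the second alternative.

At $u=v$ the second alternative is impossible for large $M$, because $H(p_\theta)\le\ln|D|\le Mh(v)-\ln M$. For any fixed pair $(\theta,c)$ satisfying equation (19) at $v$, we conclude that
$$\ln|B(E')|\le M[h(v)-E'/\theta]+O(\ln M).\tag{25}$$

Now let $q_*<q<v$, and suppose that the sharp choice satisfies equation (19) for every $u\in[q,v]$. On this interval $\theta_u$ increases and $c_u$ is bounded away from zero. Let $u_1$ be the smallest $u\in[q,v]$ for which the first alternative holds at $\theta_u$. It exists because that condition is closed and holds at $v$.

Integrate the second alternative from $\theta_q$ to $\theta_{u_1}$, and then use $h(u)\le h(v)$ on $[u_1,v]$:
$$\begin{aligned}Y(\theta_q)&\le M\Big[\theta_{u_1}h(v)-\int_q^{u_1}h(u)\,d\theta_u\Big]+O(\ln M)\\&\le M\Big[\theta_vh(v)-\int_q^{v}h(u)\,d\theta_u\Big]+O(\ln M)\\&=M\big[\theta_qh(q)+V(v)-V(q)\big]+O(\ln M).\end{aligned}$$
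The last step integrates by parts, using $\theta_uh'(u)=V'(u)$. Uniformly over small sets $D$, this proves
$$\ln\big|B\big(V(v)-V(q)\big)\big|\le Mh(q)+O(\ln M).\tag{26}$$

### Completion of the converse

Consider an $(R,E,\varepsilon)$ sequence and fix $0<E'<E$. Let $B_{\xi,t}$ be the safe set $B(E')$ of $D_{\xi,t}$ when the latter is small, and the empty set otherwise. Let $\mathcal E_t$ be the event that $D_{X,t}$ is small and $S_t\notin B_{X,t}$. By equation (23), equation (15) applies with $\delta=e^{-E'M}/2$ for large $M$. Its right side is $o(\tau)$, so
$$\frac1\tau\int_0^\tau\Pr(S_t\in B_{X,t})\,dt\ge1-\varepsilon-o(1).$$

Assume condition (8) and fix $q\in(q_E,q_R)$. For $v$ close enough to $q_R$, we have $E'=V(v)-V(q)<E$, and the sharp two-point inequality holds on $[q,v]$. Indeed, under the second alternative of (8), every $y=x(u)$ on this interval satisfies $\ell-8/\ell<y<\ell$, and so $y(\ell-y)<8$. Equations (17) and (26) bound the limiting dissipation below by $(1-\varepsilon)\psi(q)$. Letting $q\downarrow q_E$ proves the lower bound (9).

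For arbitrary $\rho$, choose $(\theta,c)$ satisfying equation (19) at a fixed $v_0\in(q_R,1/2)$. The same pair works for all $v\le v_0$. Combine equations (17) and (25), and let $v\downarrow q_R$ and $E'\uparrow E$. For small $E$ this gives
$$\Psi_\rho(R,E,\varepsilon)\ge(1-\varepsilon)\psi(q),\qquad h(q)=h(q_R)-E/\theta.$$
Since $\psi'(q_R)<0$, this yields the lower bound in equation (6) once equation (3) is established.

### Code construction

The use of coset leaders and boundary mass follows ref. [8]. For large $M$, the rates (11) satisfy $0<b_k\le b<\rho$. Put $W(k)=\prod_{i<k}(1+b_i)/\kappa$. The total flip rates obey detailed balance with $\pi(s)\propto W(d(s))$.

Let $\mu(\eta)\propto W(|\eta|)$ be the corresponding distribution of error patterns on the whole cube. We have $W(k)\le[q/(1-q)]^k$, with equality for $k\le k_0$. For large $M$, $\mu$ is therefore at most twice the Bernoulli($q$) product law. Hoeffding's inequality and $\binom M{uM}\le e^{Mh(u)}$ give
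$$\mu\big(\big||\eta|-qM\big|\ge M^{2/3}\big)\le4e^{-2M^{1/3}},\qquad \mu(|\eta|=uM)\le e^{-M[V(u)-V(q)]+o(M)},\tag{27}$$
the latter uniformly for $u\ge q$. Here we used $V(u)-V(q)=(u-q)\ell-h(u)+h(q)$.

Call $\eta$ bad if a nonzero codeword lies within distance $|\eta|+2$ of it. Take a uniformly random linear code of dimension $K=\lfloor RM\rfloor$. By a union bound, a pattern of weight $uM\le q_RM$ is bad with probability at most $e^{-M[h(q_R)-h(u)]+o(M)}$. For $q\le u\le q_R$, the expected bad mass at weight $uM$ thus has exponent at least
$$\int_q^u(\ell-x)+\int_u^{q_R}x\ \ge E_{\mathrm r}(q).$$
For $u<q$ the union bound alone gives this exponent, and for $u>q_R$ equation (27) alone does. Some code therefore has bad mass $\delta\le e^{-ME_{\mathrm r}(q)+o(M)}$.

Choose a minimum-weight leader in each coset, and decode by subtracting it. Every pattern that is not bad is a leader. Prepare the codeword of $X$ plus a pattern drawn from $\mu$ conditioned on the leaders. Averaged over $X$, this is the stationary law $\pi$. A flip can change the decoded word only if the current leader is bad. The expected number of changes is consequently at most $\kappa M\tau\delta/(1-\delta)$, which vanishes under condition (12).

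On an edge from $s$ at distance $k$ to $s'$ at distance $k+1$, noise and repair carry opposite currents of magnitude $\pi(s)-\pi(s')$. Together they produce entropy at rate $[\pi(s)-\pi(s')]\ln(\rho/b_k)$. Edges that preserve the distance produce none. At most $M-d(s)$ flips raise the distance, so equation (27) gives
$$\frac{\Sigma_Z}\tau\le\frac{1-2q}{1-q}\,\ln\frac\rho b\ \mathbb E_\pi[M-d]+M\ln(\rho M)\,\pi(d\ge k_0)=M[\psi(q)+o(1)].\tag{28}$$

For $\varepsilon>0$, add a frozen auxiliary bit that is set with probability $\varepsilon$. When it is set, only noise acts and $S$ is prepared uniformly, so no entropy is produced. This multiplies the cost by $1-\varepsilon$.

Taking $\tau=M$ and $q\uparrow q_R$ completes equation (3). The integrand in equation (12) is positive at $q_R$, which gives the upper bound in equation (6). For $R\ge R_c$, taking $\tau=e^{EM}$ and $q\uparrow q_E$ proves equality in equation (9) and the sharpness of equation (4).

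### Construction with a noiseless register

We combine list decoding[17] with a separating family of the kind used in superimposed codes[18]. Let $0<E<V(q_R)$ and $\tau=e^{EM}$. Fix $q\in(q_*,q_E)$, choose $u\in(q,q_R)$ with $V(u)-V(q)>E$, and put $k_1=\lfloor uM\rfloor$. Say that a message is *near* $s$ if its codeword is within distance $k_1+3$ of $s$.

Draw the codewords $c_\xi$ independently and uniformly. The mean number $\delta$ of messages near a given point is exponentially small. The probability that some point has more than $L$ near messages is at most $2^M\delta^{L+1}$, which vanishes for a large constant $L$. For $\eta\sim\mu$, the probability that a message other than $X$ is near $c_X\oplus\eta$ has mean at most $\delta$. Fix a code with at most $L$ near messages at each point and for which this probability is at most $2\delta$.

Choose nonempty message sets $C_1,\dots,C_J$ such that, whenever $\xi$ is near $s$, some set contains $\xi$ and no other message near $s$. Uniformly random subsets fail this requirement with probability at most $L2^M(1-2^{-L})^J$. Thus $J=O(M)$ suffices.

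The register holds an index $\alpha\le J$. The decoder returns the message of $C_\alpha$ with the nearest codeword, using a fixed rule for ties. Repair follows equation (11), with $d$ the distance to that codeword. Call $(s,\alpha)$ *clear* if $d\le k_1$ and all other codewords of $C_\alpha$ are farther than $k_1+2$. Join a clear and a non-clear state if they have the same $s$ and the same decoded message. The register jumps toward the clear state at rate $e^{M^2}$ and back at rate $e^{-M^2}$.

Start at $c_X\oplus\eta$ with $\eta\sim\mu$. When $|\eta|\le k_1$, choose a clear state that decodes to $X$. Let $\eta_t$ be the stationary two-stage chain for the code $\{0\}$. A flip from a clear state preserves the decoded message, and both it and its reverse have the rates of that chain. Using common clocks of rate $\kappa$, we can couple $S_t=c_X\oplus\eta_t$, with correct decoding, until one of the following occurs:

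1. The weight $|\eta_t|$ exceeds $k_1$. This has probability at most $(1+\kappa M\tau)\,\mu(|\eta|\ge k_1)$.
2. The register jumps out of a clear state. This has probability at most $J\tau e^{-M^2}$.
3. A clock rings in a non-clear state. Until a failure occurs, a clear state is available at rate at least $e^{M^2}$, so this happens first with probability at most $(\kappa M)^2\tau e^{-M^2}$.

All three probabilities are exponentially small, the first by equation (27).

The entropy production equals a system entropy change of size $O(M)$ plus the expected sum of the logarithmic rate ratios of all jumps. Each bit flip contributes $O(\ln M)$ in magnitude. Register jumps contribute at most $2M^2(1+N')$, where $N'$ counts bit flips from clear to non-clear states. While the coupling holds, such a flip requires $|\eta_t|\ge k_1$ or a second near message. Each event has exponentially small probability at any given time.

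After the coupling fails, the expected number of flips in either process is at most $\kappa M\tau$ times the failure probability. All these corrections, and the constant $2M^2$, are $o(M\tau)$. What remains is the entropy production of $\eta_t$, which is at most $M\tau[\psi(q)+o(1)]$ by the calculation in equation (28).

Adding the frozen bit and letting $q\uparrow q_E$ gives the upper bound $(1-\varepsilon)\psi(q_E)$ for every $\rho>0$ and $0<R<R_*$.
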